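# A Short Proof and a Correction of the Pareto Active Learning Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto Active Learning (PAL) algorithm of Zuluaga et al. (2013) predicts the Pareto-optimal designs of a multi-objective problem from few noisy evaluations. Its main theorem bounds both the sampling cost and the hypervolume error. We give a short, self-contained proof of the cost bound for PAL as published. The error bound is false for that algorithm, already with two objectives, and we give two counterexamples. After a small repair of the classification rule, we prove the entire theorem, with its original constants and for any number of objectives. The proof consists of a union bound, an information count, one invariant, and a translation of the dominated region.

## 1. Introduction

When designs are judged by several objectives and each evaluation is costly, one wants to find the best trade-offs without trying every design. PAL (Zuluaga et al., 2013) keeps a confidence box for each design, accepts or rejects designs by comparing boxes, and evaluates the most uncertain design not yet rejected. Theorem 1 of that paper says that PAL stops within an explicit number of iterations and meets a prescribed hypervolume error.

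This paper simplifies the proof of that theorem. In one respect it must fall short of the published statement: **the error bound does not hold for the published algorithm.** There are two separate reasons. First, a design can be rejected in favor of a slightly worse one that is then rejected in turn, so losses accumulate. Second, the tolerance prescribed for $n$ objectives contains a factor $(n-1)!$ that the published rule cannot afford. We repair the rule in these two places and leave the statement, the model and the sampling rule as they are.

### 1.1. Related Work

**Analyses of PAL and its successors.** The original proof has nine lemmas. It sums squared box diameters, applies the Cauchy–Schwarz inequality, and uses monotonicity of the diameters to obtain a convergence rate. It then estimates the hypervolume error by projecting onto a simplex.

The closest later work is $\epsilon$-PAL (Zuluaga et al., 2016), extended by Nika et al. (2025) and Korkmaz et al. (2024). These algorithms protect a *pessimistic Pareto set* from rejection and guarantee additive accuracy. Our guard in Section 3 is a pairwise form of their idea. Inatsu et al. (2024) and Nguyen et al. (2026) analyze confidence-based methods with other sampling rules. We know of no earlier report that the original error bound fails.

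**Information gain.** The confidence intervals, the information identity and the concavity estimate used below are due to Srinivas et al. (2010), and we reprove them. Counting the rounds in which uncertainty exceeds a threshold is known in linear bandits as the elliptical potential count (Kim et al., 2022).

**Approximate Pareto sets.** Auer et al. (2016) and Kone et al. (2023) distinguish the tolerance for returning a suboptimal design from the tolerance for omitting an optimal one, as we do. Our invariant resembles that of the $\epsilon$-archives of Laumanns et al. (2002). Bounding a volume error by an additive error is also known; see Warnow (2026) for a general treatment.

### 1.2. Main Contributions

- A short proof of the published cost bound for the unmodified algorithm.
- A proof of the whole theorem for the repaired algorithm in five brief lemmas. It needs no convergence rate for the diameters, no Cauchy–Schwarz step, no pessimistic Pareto set and no simplex geometry.
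- Two counterexamples to the published error bound, which also show that neither part of the repair can be omitted.

## 2. Background and Problem Statement

Let $E\subset\mathbb R^d$ be a finite set of designs and $f=(f_1,\dots,f_n):E\to\mathbb R^n$ the objectives. We write $\preceq$ for the coordinatewise order. A scalar added to or compared with a vector acts on every coordinate.

**Prediction quality.** Let $P$ be the set of designs whose value is maximal in $f(E)$. For $S\subseteq E$, the *hypervolume* $V(S)$ is the volume of
$$D(S)=\{y\in\mathbb R^n: 0\preceq y\preceq f(p)\text{ for some }p\in S\}.$$
The *hypervolume error* of a prediction $\hat P$ is $V(P)-V(\hat P)$.

**Gaussian processes.** The $f_i$ are independent, centered Gaussian processes with kernels $k_i$, not all zero, and $k_i(x,x)\le1$. The original proof uses the same normalization (in its Lemma 5). Evaluating $x_t$ returns $y_t=f(x_t)+\nu_t$, with independent noise $\nu_t\sim N(0,\sigma^2I)$ and $\sigma>0$.

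Given $t$ evaluations, $f_i(x)$ is Gaussian with mean $\mu_{t,i}(x)$ and variance $\sigma_{t,i}^2(x)\le1$. For a fixed sequence of designs, the mean is linear in the observations and the variance does not depend on them. We write $\mu_t(x)$ and $\sigma_t(x)$ for the vectors of means and standard deviations.

**Information gain.** Let $\gamma_T$ be the maximum of the mutual information $I(y_1,\dots,y_T;f)$ over fixed sequences $(x_1,\dots,x_T)\in E^T$.

**Problem statement.** Given $\delta\in(0,1)$ and $\eta>0$, put
$$\beta_t=2\log\frac{n|E|\pi^2t^2}{6\delta},\qquad a=\max_{x,i}\sqrt{\beta_1k_i(x,x)},\qquad \epsilon=\frac{\eta\,(n-1)!}{2na^{n-1}}.\tag{1}$$
Let $C_1=8/\log(1+\sigma^{-2})$, and let $T$ be the smallest positive integer with
$$\sqrt{\frac{T}{C_1\beta_T\gamma_T}}\ \ge\ \frac{na^{n-1}}{\eta\,(n-1)!}=\frac1{2\epsilon}.\tag{2}$$
Such a $T$ exists. A $T\times T$ kernel matrix has rank at most $|E|$ and trace at most $T$, so $\gamma_T\le\frac12n|E|\log(1+T\sigma^{-2})$.

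The published theorem claims that, with probability at least $1-\delta$, PAL stops after at most $T$ iterations with hypervolume error at most $\eta$. It prints $1-\sigma^{-2}$ in $C_1$, which would make $C_1$ negative or undefined. We use the sign from that paper's Lemma 5.

## 3. PAL Algorithm

Each design is *undecided*, *accepted* or *rejected*. All designs start undecided, and decisions are final. A design is *active* until it is rejected. Iteration $t=0,1,2,\dots$ has three stages.

**Modeling.** The box of design $x$ is
$$R_t(x)=\bigcap_{s=0}^{t}\Big[\mu_s(x)-\beta_{s+1}^{1/2}\sigma_s(x),\ \mu_s(x)+\beta_{s+1}^{1/2}\sigma_s(x)\Big].\tag{3}$$
Its Euclidean diameter is $w_t(x)$. We write $l(x)$ and $u(x)$ for the lower and upper corners of the current box. Over time, $l(x)$ can only increase and $u(x)$ can only decrease. A run in which a box becomes empty is aborted and counted as a failure.

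**Classification.** The undecided designs $x$ are examined one at a time, in any order. The published rule is as follows.

- Accept $x$ unless some $x'\ne x$ satisfies $l(x)+2\epsilon\preceq u(x')$. Such an $x'$ *blocks* $x$.
- If $x$ is blocked, reject it when some $x'\neq x$ satisfies $u(x)\preceq l(x')+2\epsilon$. Such an $x'$ is a *witness* for $x$.

The original pseudocode lets $x'$ range over $E$, while the original proof restricts it to active designs. We treat both readings. Where the pseudocode and the prose differ otherwise (the corner used in line 14, and a set $S_t$ that is never updated), we follow the prose, as the original proof does.

**Sampling.** If no design is undecided, the algorithm stops and returns the set $\hat P$ of accepted designs. As in the original paper, this counts as stopping after $t$ iterations, and $t$ is the number of evaluations made. Otherwise the algorithm evaluates an active design $x_{t+1}$ that maximizes $w_t$.

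**The repair.** *Guarded PAL* has a parameter $\rho\in[0,2\epsilon]$. It lets $x'\ne x$ range over the designs active at the moment of the test, and it uses the definitions
$$x'\text{ blocks }x\quad\text{if}\quad l(x)+4\epsilon-\rho\preceq u(x'),\tag{4}$$
$$x'\text{ is a witness for }x\quad\text{if}\quad u(x)\preceq l(x')+\rho\ \text{ and }\ l(x)\preceq l(x').\tag{5}$$
The two tolerances still add up to $4\epsilon$. We call the condition $l(x)\preceq l(x')$ the *guard*. For $\rho=2\epsilon$ it is the only change to the published inequalities.

## 4. Theoretical Analysis

**Theorem 1.** *Let $\delta\in(0,1)$ and $\eta>0$, and define $\beta_t$, $\epsilon$ and $T$ by (1) and (2). Each of the following holds with probability at least $1-\delta$.*

*(a) PAL, in either reading, stops after at most $T$ iterations.*

*(b) Guarded PAL with $\rho=2\epsilon/(n-1)!$ stops after at most $T$ iterations, and its prediction satisfies $V(P)-V(\hat P)\le\eta$.*

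For two objectives, the setting of all the original experiments, part (b) has $\rho=2\epsilon$.

Section 4.1 derives the cost bound and Section 4.2 the error bound. The lemmas they use are proved in the appendix.

### 4.1. Uncertainty and Termination

A union bound (Lemma 3) shows that, with probability at least $1-\delta$,
$$l(x)\preceq f(x)\preceq u(x)\quad\text{for all }x\in E\text{, throughout the run.}\tag{6}$$
We work on this event.

Evaluating a design of diameter above $2\epsilon$ yields more than $\gamma_T/T$ units of information. This cannot happen in all of the first $T$ evaluations (Lemma 4). So either the algorithm stops before making $T$ evaluations, or $w_{t-1}(x_t)\le2\epsilon$ for some $t\le T$.

In the second case all active boxes are small, because $x_t$ had the largest one. Every blocker is then a witness, and iteration $t$ decides all remaining designs (Lemma 5). Lemma 8 gives the same conclusion in the reading of PAL where rejected designs can still block. This proves both cost bounds.

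### 4.2. Hypervolume Error

The guard lets a rejected design hand everything it represents to its witness at no further loss (Lemma 6). When guarded PAL stops, the active designs are exactly $\hat P$, so
$$\text{every }x\in E\text{ has some }p\in\hat P\text{ with }f(x)\preceq f(p)+\rho.\tag{7}$$
Also, (6) at $t=0$ gives $f(x)\preceq a$ for all $x$. After $n$ slabs of thickness $\rho$ are removed, a translate of $D(P)$ therefore fits inside $D(\hat P)$ (Lemma 7). Hence
$$V(P)-V(\hat P)\le na^{n-1}\rho=\eta,$$
which completes the proof of Theorem 1. $\square$

### 4.3. Two Consequences

Returning all of $E$ would give zero hypervolume error, so a repair should also limit what is returned. Part (a) below does this. Part (b) is an alternative repair that changes only the output of PAL.

**Corollary 2.** *On the event (6):*

*(a) If guarded PAL returns $p$, then no $x\in E$ satisfies $f(p)+4\epsilon\preceq f(x)$.*

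*(b) If PAL runs unmodified and returns the witnesses it used along with $\hat P$, the error is at most $(n-1)!\,\eta$. For $n\le2$ this is $\eta$.*

*Proof.* (a) Suppose such an $x$ exists, and consider the moment $p$ was accepted. If $x$ was active, it blocked $p$ by (6). Otherwise Lemma 6 gives an active $q$ with $l(p)+4\epsilon\preceq f(x)\preceq l(q)+\rho$. Then $q\ne p$, since $\rho<4\epsilon$, and $q$ blocked $p$. Both cases contradict the acceptance of $p$.

(b) A witness $x'$ for $x$ satisfies $f(x)\preceq f(x')+2\epsilon$ by (6). Apply Lemma 7 with $\rho=2\epsilon$. $\square$

## 5. Counterexamples

Both examples use the linear kernel $k_i(x,x')=\langle x,x'\rangle$. All objective values are nonnegative on the failure events, as the original paper assumes. The order of examination that we specify matters only when comparisons are restricted to active designs.

**Losses accumulate without the guard.** Take $n=2$, $\delta=10^{-3}$ and $\eta=1/2$. Let $E$ consist of $z=(0,1/2)$ and $v_j=(j/100,0)$ for $1\le j\le100$. Then
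$$f(v_j)=\tfrac{j}{100}\,g,\qquad f(z)=\tfrac12h,$$
where $g$ and $h$ are independent standard Gaussian vectors in $\mathbb R^2$. From (1), $5<a<5.1$ and $0.04<2\epsilon<0.05$.

In iteration 0, $z$ blocks every $v_j$, and $v_{100}$ blocks $z$. There are no witnesses, because $u(x)-l(x')\succeq3a/100>2\epsilon$ whenever $x\ne x'$. So PAL evaluates $v_{100}$, which has the largest box. The box of $z$ remains $[-a/2,a/2]^2$, and $R_1(v_j)=\frac j{100}R_1(v_{100})$.

The event $g\in[1,2]^2$, $h\in[0,1]^2$ has probability greater than $0.002=2\delta$. On this event, both corners of $R_1(v_{100})$ tend to $g$ in probability as $\sigma\to0$. So for small $\sigma$, with probability greater than $\delta$, the event occurs and the corners of every $R_1(v_j)$ are within $0.005$ of $f(v_j)$ in each coordinate.

In that case, in iteration 1,
$$l(v_j)+2\epsilon\preceq2.055<a/2\quad(j\ge1),\qquad u(v_j)-l(v_{j-1})\preceq0.03<2\epsilon\quad(j\ge2).$$
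By the first inequality, $z$ stays active and blocks every $v_j$. By the second, $v_{j-1}$ is a witness for $v_j$. Examining $v_{100},v_{99},\dots,v_2$ in this order, PAL rejects them all.

Any prediction is thus a subset of $\{v_1,z\}$ and has hypervolume at most $1/4$, whereas $V(P)\ge1$. The error is at least $3/4>\eta$. The step that fails in the original proof is the assertion, in its Section 4.2, that the boxes of $\hat P$ contain $f(P)$.

**The factorial is too large when $\rho=2\epsilon$.** Take $n=50$, $\delta=e^{-100}$ and $E=\{0,\frac34,1\}\subset\mathbb R$. Then $f(x)=xg$ for a standard Gaussian vector $g\in\mathbb R^{50}$, and $a^2=200+2\log(25\pi^2)<15^2$. Choose
$$\eta=75\,a^{50}/49!<0.01,$$
so that $2\epsilon=3a/2$.

The initial box of $x$ is $[-ax,ax]^{50}$. Examine design $1$ first. It is blocked by $\frac34$, and $0$ is a witness for it that even satisfies the guard. So design $1$ is rejected before any evaluation, both by PAL and by guarded PAL with $\rho=2\epsilon$.

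The event $g\succeq1$ has probability greater than $0.15^{50}>\delta$. On this event the error is at least $1-(3/4)^{50}>\eta$.

The factorial enters the original proof in its Lemma 12, which confines the projection of the dominated region along $(1,\dots,1)$ to a simplex. The projection of $[0,a]^n$ has $(n-1)!$ times the volume of that simplex.

## 6. Conclusions

The cost bound of PAL follows from two facts: wide boxes use up a limited supply of information, and narrow boxes force decisions. The published error bound is false for the published rule. With the guard and a different split of the tolerance, the theorem holds with its original constants, and the error bound reduces to an invariant and a translation.

## A. Proofs of the Five Lemmas

**Lemma 3.** *The event (6) has probability at least $1-\delta$.*

*Proof.* A standard Gaussian $Z$ satisfies $\Pr(|Z|>c)\le e^{-c^2/2}$ for $c\ge0$. Conditionally on the first $s$ evaluations, $f_i(x)$ therefore misses its interval of index $s$ in (3) with probability at most $e^{-\beta_{s+1}/2}$. Summing over $i$, $x$ and $s$ gives $\sum_{t\ge1}6\delta/(\pi^2t^2)=\delta$. $\square$

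**Lemma 4.** *If $T$ evaluations are made, then $w_{t-1}(x_t)\le2\epsilon$ for some $t\le T$.*

*Proof.* First fix a sequence $x_1,\dots,x_T$. Given the earlier observations, $y_t$ has independent Gaussian coordinates of variance $\sigma^2+\sigma_{t-1,i}^2(x_t)$. Given $f$ as well, these variances are $\sigma^2$. The chain rule for entropy yields
$$\gamma_T\ \ge\ I(y_1,\dots,y_T;f)=\frac12\sum_{t=1}^T\sum_{i=1}^n\log\big(1+\sigma^{-2}\sigma_{t-1,i}^2(x_t)\big)\ \ge\ \frac4{C_1}\sum_{t=1}^T\|\sigma_{t-1}(x_t)\|_2^2.$$
The last step uses concavity: $\log(1+\sigma^{-2}s)\ge s\log(1+\sigma^{-2})$ for $0\le s\le1$. The final sum depends only on the designs, so the inequality between the outer terms also holds for the sequence the algorithm chose.

By (3), $w_{t-1}(x_t)\le2\beta_T^{1/2}\|\sigma_{t-1}(x_t)\|_2$ for $t\le T$. If all these diameters exceeded $2\epsilon$, we would get $\gamma_T>4\epsilon^2T/(C_1\beta_T)$, contrary to (2). $\square$

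**Lemma 5.** *If $w_{t-1}(x_t)\le2\epsilon$, then guarded PAL stops in iteration $t$. So does PAL with comparisons restricted to active designs.*

*Proof.* By the choice of $x_t$, every design active in iteration $t$ satisfies $u\preceq l+2\epsilon$. Suppose an undecided $x$ is not accepted. Then an active $x'$ blocks it, and (4) gives
$$l(x)+2\epsilon\ \preceq\ u(x')-2\epsilon+\rho\ \preceq\ l(x')+\rho.$$
Since $u(x)\preceq l(x)+2\epsilon$ and $\rho\le2\epsilon$, both conditions in (5) follow, and $x$ is rejected. For PAL, take $\rho=2\epsilon$ and ignore the guard. $\square$

**Lemma 6.** *In guarded PAL, on the event (6), every rejected $x$ has at all times an active representative $p$ with $f(x)\preceq l(p)+\rho$. In particular, (7) holds at termination.*

*Proof.* When $x$ is rejected, its witness is a representative, because $f(x)\preceq u(x)$. Updating the boxes can only increase $l(p)$. If $p$ is later rejected, its witness $p'$ is active and satisfies $l(p)\preceq l(p')$, so $p'$ takes over.

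At termination, (7) follows from $l(p)\preceq f(p)$ for rejected designs. For accepted designs, take $p=x$. $\square$

**Lemma 7.** *Let $\rho\ge0$ and $S\subseteq E$. Suppose every $x\in E$ satisfies $f(x)\preceq a$, and $f(x)\preceq f(p)+\rho$ for some $p\in S$. Then $V(P)-V(S)\le na^{n-1}\rho$.*

*Proof.* We have $D(P)\subseteq[0,a]^n$. The points of $D(P)$ with a coordinate below $\rho$ lie in $n$ slabs, each of volume at most $a^{n-1}\rho$. Every other point $y\in D(P)$ satisfies $y-\rho\in D(S)$, so these points have total volume at most $V(S)$. $\square$

## B. Comparisons with Rejected Designs

This section is needed only for Theorem 1(a), in the reading where $x'$ ranges over all of $E$.

**Lemma 8.** *In that reading too, almost surely on the event (6), PAL stops in iteration $t$ if $w_{t-1}(x_t)\le2\epsilon$.*

*Proof.* Let an undecided $x$ be blocked by $x'$. If $x'$ is active, the proof of Lemma 5 applies. Otherwise $x'$ was rejected with some witness $x''$. Since boxes only shrink,
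$$u(x)\preceq l(x)+2\epsilon\preceq u(x')\preceq l(x'')+2\epsilon.$$
If $x''\ne x$, then $x''$ is a witness for $x$.

If $x''=x$, we have the exact tie $u(x')=l(x)+2\epsilon$. Fix a coordinate $i$. Write $l_i(x)=m-r$ and $u_i(x')=m'+r'$, where $[m-r,m+r]$ and $[m'-r',m'+r']$ are among the intervals intersected in (3) for $x$ and $x'$. The tie says that $m'-m=2\epsilon-r-r'$.

For a fixed sequence of designs and a fixed choice of the two intervals, $r$ and $r'$ are constants, and $m'-m$ is a linear form in observations that have a joint density. So the tie has probability zero unless this form vanishes identically. There are only countably many such choices. Almost surely, then, a tie implies $m=m'$ and $r+r'=2\epsilon$, and hence
$$u_i(x)-l_i(x')\le(m+r)-(m'-r')=2\epsilon.$$
This holds for every $i$, so $x'$ is a witness for $x$. $\square$
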